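# The Computational Trade-off of Hierarchical Gradient Coding for Every Symmetric Straggler Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical gradient coding, workers report to edge nodes, which report to a master. Tang, Li, Chen and Chen proved that tolerating $s_e$ edge stragglers and $s_w$ worker stragglers per cluster requires load at least $(s_e+1)(s_w+1)/\sum_i m_i$, where the $m_i$ are the cluster sizes. This result and its successors fix the thresholds in advance. We treat every straggler model that is invariant under relabeling. For $n$ clusters of $m$ workers, the optimal load is exactly $\delta/(nm)$, where $\delta$ is the size of the smallest pattern outside the model, and one vector per edge node suffices. If workers are also limited to one vector, we attain the exact optimum for $n$ sub-datasets and lose less than a factor of 2 in general. This factor is best possible for linear codes. We also determine the optimal load for every edge message length and for unequal clusters, where the earlier bound can be loose by an unbounded factor. For regular trees of any depth, we obtain asymptotically optimal codes.

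## I. Introduction

Gradient coding [2] replicates training data so that a master can recover the full gradient without waiting for its slowest workers. In edge systems, the workers form clusters, each served by an edge node that aggregates their results. This reduces traffic at the master, but a slow edge node disconnects its whole cluster.

Tang et al. [1] studied this setting with $n$ edge nodes, the $i$-th of which serves $m_i$ workers. Each worker processes $D$ of $K$ sub-datasets. Their main theorem states that tolerating $s_e$ edge stragglers and $s_w$ worker stragglers per cluster requires

$$\frac DK\ge\frac{(s_e+1)(s_w+1)}{\sum_i m_i}.\tag{1}$$

They also proposed a two-layer code to meet this bound. Later work added compression, adversaries and privacy [3], [4], again for fixed thresholds.

A system may lose a few entire clusters in one iteration and a few workers from every cluster in the next. Covering both events with one threshold pair means paying for both to happen at once. Removing this cost raises two difficulties.

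- An edge node sees only its own stragglers. Its single message must work together with messages chosen by edge nodes in different states.
- A worker sees no straggler information. Its single message mixes data with different replication levels, which the edge node may be unable to separate.

We address both with a family of nested codes. Our contributions are as follows.

- **General trade-off.** We find the optimal load for every symmetric straggler model (Theorem 1). The saving over threshold codes is unbounded (Corollary 1).
- **One vector per link.** Under the communication limits of [1], our codes are optimal for $K=n$ and within a factor of 2 of the optimum over all $K$. No smaller factor holds for linear codes (Theorem 2).
- **Edge communication.** We give the exact load for every edge message length, with a converse that covers nonlinear codes (Theorem 3).
- **Unequal clusters and more layers.** We replace (1) by an exact formula (Theorem 4) and extend the general trade-off to deeper trees (Theorem 5).

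**Roadmap.** Section II gives the model and the trade-off, and Section III constructs the codes. Section IV treats short messages, unequal clusters and deeper trees. Section V discusses related works, and Section VI concludes. Two proofs are deferred to the appendices.

## II. System Model and Computational Trade-off

**Notation.** We write $[x]=\{1,\dots,x\}$ and $[0:x)=\{0,\dots,x-1\}$. The all-ones vector is $\mathbf 1$. Sums of elements or subsets of $\mathbb Z_n$ are taken modulo $n$.

### A. System Model

The partial gradients $g_1,\dots,g_K\in\mathbb R^d$ are arbitrary, and the master needs $g=\sum_k g_k$. Each worker holds at most $D$ sub-datasets. The *load* is $D/K$.

A *pattern* is the set $S$ of workers whose results are lost. A straggling edge node contributes its whole cluster to $S$. Let $S_i$ be the part of $S$ in cluster $i$, and put $e_i=|S_i|$. The *shape* of $S$ is the sequence of the $e_i$ in nonincreasing order. The entries of a shape $\mu$ are its *parts*, and $|\mu|$ is their sum.

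A worker's message depends only on its own partial gradients. The message of edge node $i$ depends only on $S_i$ and the messages it receives. The master learns $S$ from headers, whose size we ignore. Encoders may be any continuous maps, and the decoder is arbitrary. A code is *linear* if its encoders are linear. It is a *one-vector code* if every link carries at most one element of $\mathbb R^d$, as in [1].

A *straggler model* $\mathcal S$ is a nonempty family of patterns that is closed under subsets and excludes the set of all workers. A code for $\mathcal S$ must recover $g$ under every $S\in\mathcal S$. The model of [1] is the *threshold model*

$$\mathcal S(s_e,s_w)=\{S:\ e_i>s_w\text{ for at most }s_e\text{ clusters}\}.$$

When all clusters have $m$ workers, we call $\mathcal S$ *symmetric* if membership depends only on the shape. We then write $\mu\in\mathcal S$ for shapes as well. Define

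$$\delta=\min\{|S|:S\notin\mathcal S\}.$$

A shape $\mu$ lies outside $\mathcal S(s_e,s_w)$ exactly when $\mu_{s_e+1}\ge s_w+1$. The threshold model therefore has $\delta=(s_e+1)(s_w+1)$.

### B. Computational Trade-off

**Theorem 1.** *Let $\mathcal S$ be any symmetric model on $n$ clusters of $m$ workers.*

*(a) Every code for $\mathcal S$ satisfies*

$$\frac DK\ge\frac{\delta}{nm}.\tag{2}$$

*Equality is attained by a linear code in which each edge node sends one vector.*

*(b) For $K=n$, the minimum of $D$ is $\lceil\delta/m\rceil$, and a linear one-vector code attains it.*

*(c) If $\delta\le m$, there is a linear one-vector code with $K=n\lfloor m/\delta\rfloor$ and $D=1$.*

*Proof.* If the holders of sub-dataset $k$ formed a pattern in $\mathcal S$, then under that pattern the master's input would not depend on $g_k$. Each sub-dataset thus has at least $\delta$ holders, so $nmD\ge K\delta$. This proves the lower bounds in (a) and (b).

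Section III constructs the codes for (b) and (c). The code for (a) is the case $\ell=d$, $K=nm$ of Theorem 3. ∎

Put $x=\delta/m$. For $x\ge1$, the load in (b) is $\lceil x\rceil/x$ times the bound (2). For $x\le1$, the load in (c) is $x^{-1}/\lfloor x^{-1}\rfloor$ times that bound. One-vector codes therefore always lose less than a factor of 2. The factor tends to 1 as $x\to0$ or $x\to\infty$, and it equals 1 when either of $m$ and $\delta$ divides the other.

**Example 1.** Let $n=m=3$ and $\mathcal S=\mathcal S(0,2)\cup\mathcal S(1,1)\cup\mathcal S(2,0)$. The master must decode from one worker in every cluster, from two workers in each of two clusters, and from one complete cluster. The smallest excluded shape is $(3,2,1)$, so a one-vector code attains the optimal load $2/3$. The only threshold model containing $\mathcal S$ is $\mathcal S(2,2)$, which needs load 1.

More generally, one code can provide all threshold guarantees available at a given load, with only logarithmic overhead.

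**Corollary 1.** *Let $r\le\min(n,m)$ be a positive integer, and let $\mathcal S$ be the union of all $\mathcal S(s_e,s_w)$ with $(s_e+1)(s_w+1)\le r$. There is a one-vector code for $\mathcal S$ with load below $2r(1+\ln r)/(nm)$. Every threshold model containing $\mathcal S$ needs load at least $r^2/(nm)$.*

*Proof.* A shape $\mu$ lies outside $\mathcal S$ exactly when $\mu_t\ge\lfloor r/t\rfloor$ for all $t\in[r]$. Hence $\delta=\sum_{t\le r}\lfloor r/t\rfloor\le r(1+\ln r)$, and Theorem 1 gives the code.

If $\mathcal S\subseteq\mathcal S(s_e,s_w)$, then the shape with $s_e+1$ nonzero parts, all equal to $s_w+1$, lies outside $\mathcal S$. Both numbers are therefore at least $r$, and (1) applies. ∎

The factor of 2 cannot be reduced, even if edge nodes forward everything they receive.

**Theorem 2.** *Let $n,m\ge2$ and $\mathcal S=\mathcal S(n-1,0)\cup\mathcal S(0,m-1)$, so that $\delta=m+n-1$. Every linear code for $\mathcal S$ in which each worker sends one vector satisfies*

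$$\frac DK\ge\frac{2n-1}{n^2}.$$

*The ratio of this bound to (2) tends to $2-1/n$ as $m\to\infty$.*

The proof is in Appendix B.

## III. Hierarchical Gradient Coding Scheme Design

Index the clusters by $\mathbb Z_n$. For a shape $\mu\notin\mathcal S$, define

$$t(e)=|\{u\in[n]:\mu_u>e\}|.$$

We call $t(e_i)$ the *level* of edge node $i$. It is determined by the node's own stragglers.

If $S\in\mathcal S$, the shape of $S$ cannot dominate $\mu$ coordinatewise, since $S$ would then contain a pattern of shape $\mu$. So for some $u\in[n]$, the $u$-th largest $e_i$ is less than $\mu_u$. For this $u$,

$$|\{i:t(e_i)\ge u\}|\ge n-u+1.\tag{3}$$

The next lemma lets the master combine messages from different levels. Consider a family $(T_i)_{i\in I}$ of nonempty subsets of $\mathbb Z_n$, indexed by a nonempty set $I\subseteq\mathbb Z_n$. Call it *sufficient* if

$$|I|+\Big|\bigcap_{i\in I}T_i\Big|\ge n+1.$$

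A sufficient family is *minimal* if no proper subfamily is sufficient.

**Lemma 1.** *For all nonempty $T\subseteq\mathbb Z_n$ and all $i\in\mathbb Z_n$, one can choose subspaces $\mathcal C_T\subseteq\mathbb R^{\mathbb Z_n}$ and row vectors $b_{i,T}\in\mathcal C_T$ with the following properties.*

*(i) The projection of $\mathcal C_T$ onto any $n-|T|+1$ coordinates is bijective. If $T\subseteq T'$, then $\mathbf 1\in\mathcal C_{T'}\subseteq\mathcal C_T$.*

*(ii) The vector $b_{i,T}$ vanishes outside $i+T$.*

*(iii) Let $(T_i)_{i\in I}$ be a minimal sufficient family with intersection $J$. If each $T_i$ has the form $[0:t_i)$, or if $n$ is prime, then $(b_{i,T_i})_{i\in I}$ is a basis of $\mathcal C_J$.*

The proof is in Appendix A. For $T=[0:t)$, we write $\mathcal C_t$ and $b_{i,t}$. By (3), for every $S\in\mathcal S$ the sets $[0:t(e_i))$ contain a sufficient family, and hence a minimal one.

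In the rest of this section, $\mu\notin\mathcal S$ is chosen with $|\mu|=\delta$.

### A. Encoding Phase

Take $K=n$ and index the sub-datasets by $\mathbb Z_n$. For each $\tau\in[0:n)$, cluster $i$ stores $\mu_{\tau+1}$ copies of sub-dataset $i+\tau$. List these $\delta$ copies with equal sub-datasets adjacent, and deal them cyclically to workers $1,\dots,m$. Since $\mu_1\le m$, no worker receives a sub-dataset twice. Each worker receives at most $\lceil\delta/m\rceil$ copies.

Worker $j$ of cluster $i$ sends $\sum_kX^i_{jk}g_k$, where $X^i$ is an $m\times n$ matrix. For such a matrix $X$ with rows $X_j$, define its *moments* by

$$M_r(X)=\sum_{j=1}^m j^rX_j.$$

**Condition 1.** The entry $X_{jk}$ is zero unless worker $j$ of cluster $i$ holds sub-dataset $k$, and

$$M_r(X)\in\mathcal C_{t(r)}\qquad\text{for all }r\in[0:\mu_1).$$

The matrices satisfying Condition 1 form a linear space $\mathcal X_i$. This space contains a matrix suited to each number of stragglers.

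**Lemma 2.** *For every $e\in[0:\mu_1)$, some $X\in\mathcal X_i$ satisfies $M_r(X)=0$ for all $r<e$ and $M_e(X)=b_{i,t(e)}$.*

*Proof.* Column $i+\tau$ of $X$ has $\mu_{\tau+1}$ permitted entries. By the invertibility of Vandermonde matrices, its moments of orders $0,\dots,\mu_{\tau+1}-1$ can be chosen freely, and they determine the column linearly.

Now $r<\mu_{\tau+1}$ holds exactly when $\tau<t(r)$. So the coordinates of $M_r$ in $i+[0:t(r))$ are free. Its other $n-t(r)$ coordinates are forced, being linear functions of the free coordinates of $M_0,\dots,M_{r-1}$.

We choose the moments in increasing order.

- For $r<e$, set all free coordinates to zero. Then $M_r=0$.
- The forced coordinates of $M_e$ are now zero, so Lemma 1(ii) permits $M_e=b_{i,t(e)}$.
- For $e<r<\mu_1$, Lemma 1(i) extends the $n-t(r)$ forced coordinates to a vector of $\mathcal C_{t(r)}$. Take this vector as $M_r$.

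The resulting matrix satisfies Condition 1. ∎

The code draws each $X^i$ once, independently, from a standard Gaussian distribution on $\mathcal X_i$.

### B. Decoding Phase

If $e_i\ge\mu_1$, edge node $i$ sends nothing. Otherwise, it weights the message of worker $j$ by $\prod_{s\in S_i}(j-s)$ and sends the sum. Missing workers have weight zero, so this sum can be computed. Its coefficient vector is

$$y_i=\sum_{j=1}^m\Big(\prod_{s\in S_i}(j-s)\Big)X^i_j=M_{e_i}(X^i)+\sum_{r<e_i}\alpha_rM_r(X^i),\tag{4}$$

where the scalars $\alpha_r$ depend only on $S_i$. For $r\le e_i$ we have $t(r)\ge t(e_i)$. Condition 1 and Lemma 1(i) therefore give $y_i\in\mathcal C_{t(e_i)}$.

*Proof of Theorem 1(b).* Fix $S\in\mathcal S$. Choose $I$ so that the sets $[0:t(e_i))$, $i\in I$, form a minimal sufficient family, and let $J$ be their intersection. Each $y_i$ with $i\in I$ lies in $\mathcal C_J$.

Consider the determinant of $(y_i)_{i\in I}$ in the basis $(b_{i,t(e_i)})_{i\in I}$ given by Lemma 1(iii). It is a polynomial on $\prod_{i\in I}\mathcal X_i$. If each $X^i$ is the matrix of Lemma 2 for $e=e_i$, then (4) gives $y_i=b_{i,t(e_i)}$, and the determinant equals 1. The polynomial is thus not identically zero, so it is almost surely nonzero at the Gaussian matrices.

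There are finitely many patterns. Hence, with probability one, a single draw makes the received coefficient vectors span the corresponding $\mathcal C_J$ for every $S\in\mathcal S$. Since $\mathbf 1\in\mathcal C_J$, the master recovers $g$. ∎

*Proof of Theorem 1(c).* Let $q=\lfloor m/\delta\rfloor$. Form $n$ blocks of $q$ sub-datasets, and let $z_k$ be the gradient sum of block $k$. Cluster $i$ assigns $\mu_{\tau+1}$ dedicated workers to each sub-dataset of block $i+\tau$, using $q\delta\le m$ workers in total. Each worker sends its one partial gradient.

Edge node $i$ then knows $z_{i+\tau}$ for every $\tau<t(e_i)$. If its level is positive, it sends the combination of block sums with coefficients $b_{i,t(e_i)}$. By (3) and Lemma 1, the span of these coefficient vectors contains $\mathbf 1$. ∎

**Example 1 (continued).** In cluster $i$, workers 1 and 2 hold sub-datasets $i$ and $i+1$, and worker 3 holds $i$ and $i+2$. Condition 1 requires $X_1+X_2+X_3$ to be a multiple of $\mathbf 1$, and $X_1+2X_2+3X_3$ to lie in the plane $\mathcal C_2$. A complete cluster thus delivers a multiple of $g$. If worker 2 straggles, the edge node uses $X_3-X_1\in\mathcal C_2$. Two clusters with one straggler each span this plane.

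## IV. Communication Analysis and Extensions

We use the following known single-layer code, in the polynomial form of [5].

**Lemma 3.** *Suppose that each of the vectors $v_1,\dots,v_K$ is known to at least $s+1$ of the nodes $1,\dots,N$. Each node can send one linear combination of its vectors so that any $N-s$ messages determine $\sum_kv_k$ linearly.*

*Proof.* Let $A_k$ be the set of nodes that know $v_k$, and put

$$f(x)=\sum_kv_k\prod_{j\in[N]\setminus A_k}(1-x/j).$$

Node $j$ can compute $f(j)$, and it sends this value. Since $\deg f\le N-s-1$, interpolation gives $f(0)=\sum_kv_k$. ∎

### A. Analysis of Edge Message Length

Limit each edge node to $\ell\in[d]$ real numbers, and put $p=\lceil d/\ell\rceil$. For a symmetric model, define

$$\delta_p=\min\{|\mu|+(p-1)\mu_1:\ \mu\notin\mathcal S,\ \mu\text{ has at most }n-p+1\text{ nonzero parts}\}.$$

**Theorem 3.** *If no shape qualifies in this minimum, no code exists. Otherwise, every code has load at least $\delta_p/(nm)$. For every multiple $K$ of $n$, the minimum of $D$ is*

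$$\left\lceil\frac{K\delta_p}{nm}\right\rceil.$$

*A linear code attains it with $c\ell$ real numbers per worker, where $c$ is the number of distinct nonzero parts of a minimizing shape.*

*Proof.* We begin with the converse. Fix a sub-dataset $k$, and let $a_1\ge\dots\ge a_n$ be its holder counts in the clusters. Set aside the $p-1$ clusters with the most holders, or all clusters if $p>n$. Let $S$ consist of the holders in the remaining clusters.

Suppose that $S\in\mathcal S$, and set all other partial gradients to zero. Under $S$, the master's input depends on $g_k$ through at most $(p-1)\ell<d$ continuous real functions. By invariance of domain, these functions cannot be jointly injective on $\mathbb R^d$, so decoding fails.

Hence $S\notin\mathcal S$. Its shape $\mu=(a_p,\dots,a_n,0,\dots,0)$ qualifies, and

$$\sum_ia_i\ge|\mu|+(p-1)\mu_1\ge\delta_p.$$

Summing over $k$ gives $nmD\ge K\delta_p$.

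For the construction, fix a minimizing $\mu$ and define $t(\cdot)$ from it. Let $\lambda$ consist of $p-1$ copies of $\mu_1$ followed by $\mu_1,\dots,\mu_{n-p+1}$. Divide the data into $n$ equal blocks. Cluster $i$ stores $\lambda_{\tau+1}$ copies of every sub-dataset in block $i+\tau$. Cyclic dealing gives the stated $D$.

Pad the gradient sum of block $k$ with zeros and view it as a $p\times\ell$ matrix $z_k$. Let $Q$ be a $p\times n$ generator matrix of $\mathcal C_{n-p+1}$. Any $p$ columns of $Q$ are independent by Lemma 1(i). Hence there is an $n\times p$ matrix $E_k$, supported on the rows $k-[0:p)$, with $QE_k=I_p$. Put

$$V=\sum_kE_kz_k,\qquad\text{so that}\qquad QV=\sum_kz_k.$$

Row $j$ of $V$ involves only the blocks $j+[0:p)$. So $b_{i,t}V\in\mathbb R^\ell$ involves only the blocks $i+[0:t+p-1)$.

For each distinct nonzero part $a$ of $\mu$, put $t=t(a-1)$. Every sub-dataset involved in $b_{i,t}V$ has at least $\lambda_{t+p-1}=\mu_t=a$ holders in cluster $i$. Apply Lemma 3 to the contributions of these sub-datasets. At a cost of $\ell$ numbers per worker, edge node $i$ obtains $b_{i,t}V$ whenever $e_i<a$.

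If $e_i<\mu_1$, the edge node uses the smallest part $a>e_i$. Then $t(a-1)=t(e_i)$, so it can send $b_{i,t(e_i)}V$. All levels are at most $n-p+1$. By (3) and Lemma 1, the span of the received coefficient vectors contains $\mathcal C_{n-p+1}$. The master therefore recovers $QV$, and hence $g$. ∎

For the threshold model with $s_e+p\le n$, we have $c=1$ and $\delta_p=(s_e+p)(s_w+1)$. This agrees with the edge-link cost of linear codes in [3]. For general models, Theorem 2 shows that a linear code can need more than one vector per worker to attain the exact load.

### B. Optimization of Heterogeneous Scenarios

Now let $m_1\ge\dots\ge m_n$. Let $\mathcal P\subseteq[0:n)\times[0:m_n)$ be a nonempty set of threshold pairs, and let $\mathcal S$ be the union of their models. For $t\in[n]$, define

$$\lambda_t=\max\{s_w+1:(s_e,s_w)\in\mathcal P,\ s_e+1\ge t\},$$

where an empty maximum is zero.

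**Theorem 4.** *The minimum load over all $K$ and all codes for $\mathcal S$ is*

$$\rho^*=\max_{j\in[0:n)}\frac{\lambda_{j+1}+\dots+\lambda_n}{m_{j+1}+\dots+m_n}.$$

*A linear code attains it with at most $|\mathcal P|$ vectors per link. In particular, the optimal load in the model of [1] is*

$$\max_{0\le j\le s_e}\frac{(s_e+1-j)(s_w+1)}{m_{j+1}+\dots+m_n},\tag{5}$$

*and a one-vector code attains it.*

*Proof.* The holder set of each sub-dataset lies outside $\mathcal S$, so its shape dominates $\lambda$. Clusters $j+1,\dots,n$ thus contain at least $\sum_{t>j}\lambda_t$ of its holders. Summing over sub-datasets gives $D/K\ge\rho^*$.

For the construction, let $\Pi$ be the convex hull of the permutations of $\lambda$, and put $\mathbf m=(m_1,\dots,m_n)$. We claim that some $x\in\Pi$ satisfies $x\le\rho^*\mathbf m$ coordinatewise. Otherwise, separation gives a vector $w\ge0$ with $\langle w,x\rangle>\rho^*\langle w,\mathbf m\rangle$ for all $x\in\Pi$.

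Let $w'$ be the nondecreasing rearrangement of $w$. It is a nonnegative combination of indicator vectors of suffixes of $[n]$. The definition of $\rho^*$ and the rearrangement inequality give

$$\langle w',\lambda\rangle\le\rho^*\langle w',\mathbf m\rangle\le\rho^*\langle w,\mathbf m\rangle.$$

The left side equals $\langle w,x\rangle$ for a permutation $x$ of $\lambda$. This contradiction proves the claim.

The constraints are rational, so $x$ can be taken as a rational convex combination of permutations. Choose $K$ to clear the denominators of these weights and of $\rho^*$. Assign permutations to sub-datasets in these proportions, and use them as the numbers of copies in the clusters. Cluster $i$ receives at most $\rho^*Km_i$ copies. Since $\lambda_1\le m_n$, cyclic dealing puts equal copies on distinct workers and gives $D\le\rho^*K$.

For each $(s_e,s_w)\in\mathcal P$, every sub-dataset has at least $s_w+1$ copies in each of at least $s_e+1$ clusters. Regard an edge node as knowing the sub-datasets with at least $s_w+1$ copies in its cluster. Apply Lemma 3 to the edge nodes with $s=s_e$. Then apply it inside each cluster, with $s=s_w$, to the terms of that edge node's combination. This handles $\mathcal S(s_e,s_w)$ with one vector per link. ∎

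Bound (1) is the term $j=0$ in (5). It is tight exactly when $(s_e+1)m_1\le\sum_im_i$. Indeed, this inequality gives $\sum_{i>j}m_i\ge\frac{s_e+1-j}{s_e+1}\sum_im_i$ for every $j\le s_e$, while its failure makes the term $j=1$ larger. For $s_e\ge1$, the ratio of (5) to (1) is unbounded as $m_1$ grows.

**Example 2.** Take cluster sizes $(6,2,2,2)$, $s_e=2$ and $s_w=1$. Any $n-s_e$ clusters contain at least a $1/(s_e+1)$ fraction of the workers, which is the condition under which [1] asserts that (1) is attainable. Yet (1) gives $1/2$ and the optimum is $2/3$. That condition is therefore not sufficient.

### C. Multi-Layer Systems

Consider a tree of any depth in which nodes of the same layer have equally many children. The master has $n\ge2$ children, each heading a *branch* with $m$ workers as its leaves. A straggling node loses all workers below it. We limit each child of the master to one vector and leave traffic inside the branches unrestricted.

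**Theorem 5.** *Let $\mathcal S$ be invariant under the automorphisms of the rooted tree, and let $P$ be the largest prime with $P\le n$. The optimal load $\rho$ satisfies*

$$\frac\delta{nm}\le\rho\le\frac\delta{Pm}.$$

*The bounds coincide for prime $n$, and their ratio tends to 1 as $n\to\infty$.*

*Proof.* The lower bound follows as in Theorem 1.

Choose $A\notin\mathcal S$ with $|A|=\delta$. Identify all branches with one fixed branch, and let $A_0,\dots,A_{n-1}$ be the intersections of $A$ with the branches, in nonincreasing order of size. The automorphism group $H$ of a branch is transitive on its workers.

To *spread* data along $A_\tau$, divide it into $|H|$ equal pieces and give piece $h\in H$ to the workers in $h(A_\tau)$. Each worker receives a fraction $|A_\tau|/m$ of that data. Call $\tau$ *safe* at branch $i$ if $S_i$ contains no set $h(A_\tau)$. In that case, uncoded forwarding delivers all partial gradients of the spread data to the head of the branch.

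If $S\in\mathcal S$, the indices $\tau$ cannot be matched bijectively to branches at which they are unsafe. Such a matching would place an automorphic image of $A$ inside $S$.

Take $K=P|H|$ and number the branches by $[0:n)$.

- Each branch $i\ge P$ spreads all the data along $A_i$ and sends $g$ if $i$ is safe there. Its load is at most $\delta/((P+1)m)$, by the ordering of the sets $A_\tau$.
- For the remaining branches, divide the data into $P$ equal blocks. Branch $i\in\mathbb Z_P$ spreads block $i+\tau$ along $A_\tau$ for each $\tau\in\mathbb Z_P$. Its load is at most $\delta/(Pm)$. If its set $T_i\subseteq\mathbb Z_P$ of safe indices is nonempty, it sends the combination of block sums with coefficients $b_{i,T_i}$, from Lemma 1 applied to $\mathbb Z_P$.

Suppose that no branch $i\ge P$ sends $g$. Then the unsafe pairs in $\mathbb Z_P\times\mathbb Z_P$ contain no perfect matching. By Hall's theorem, there is a nonempty $J\subseteq\mathbb Z_P$ such that fewer than $|J|$ of these $P$ branches have an unsafe index in $J$. At least $P-|J|+1$ of them therefore satisfy $T_i\supseteq J$.

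These sets form a sufficient family. Lemma 1, applied to a minimal subfamily, shows that the master recovers $g$. Finally, $n/P\to1$ by the prime number theorem. ∎

With threshold $s_l$ in layer $l$, we have $\delta=\prod_l(s_l+1)$, and the lower bound reduces to Corollary 2 of [1].

## V. Related Works

Tandon et al. [2] introduced gradient coding, including cyclically supported vectors chosen in a random subspace that contains $\mathbf 1$. Ye and Abbe [6] traded replication for shorter messages, and Jahani-Nezhad and Maddah-Ali [5] extended this trade-off to arbitrary placements. Reisizadeh et al. [10] used threshold codes recursively on trees.

The closest hierarchical results are [1], [3] and [4], compared in Table I. The last two optimize communication for a given placement. They also compress worker messages and provide security guarantees, which we do not address.

**Table I. Hierarchical gradient coding results.**

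| Work | Straggler model | Quantity optimized |
|---|---|---|
| [1] | One threshold pair | Load |
| [3] | Fixed thresholds, with adversaries | Communication on both hops |
| [4] | Fixed worker thresholds, reliable edge nodes | Secure communication |
| This work | Every symmetric model; unions of thresholds for unequal clusters | Load; jointly with edge message length for equal clusters |

Our construction draws on three further lines of work.

- **Several tolerance levels.** Single-layer codes with several levels appear in [11], using multiple messages, and in the nested gradient codes of Maßny et al. [7], where the master signals a common level. Our cyclic supports are those of [7]. Lemma 1 allows the levels to differ between nodes.
- **Support-constrained MDS codes.** The first step of Appendix A is the known large-field argument for such codes, discussed by Dau, Song and Yuen [8].
- **Integrated interleaved codes.** Placing weighted row sums in nested codes, as in Condition 1, is the defining device of these storage codes; see Blaum and Hetzler [9]. They correct patterns contained in a prescribed shape. Here the code must handle every pattern that does not contain the shape, while respecting the data placement.

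## VI. Conclusion

For every symmetric straggler model on two layers, the optimal load is the size of the smallest excluded pattern divided by the number of workers. One vector per edge node suffices. Limiting workers to one vector costs a factor below 2, which is sharp for linear codes. We also determined the exact load for short edge messages and for unequal clusters.

Two cases remain open: the one-vector optimum for unequal clusters with several threshold pairs, and the exact load in Theorem 5 for composite $n$. Our coefficients are generic, and we have not analyzed their numerical conditioning.

## Appendix A: Proof of Lemma 1

*Step 1: a generic matrix.* Let $F$ be an $(n+1)\times2n$ matrix of indeterminates, with columns $f_k$ and $h_\tau$ for $k,\tau\in\mathbb Z_n$. For a set $Z$ of $n$ columns, let $x_Z$ be the vector of their signed $n\times n$ minors. It is orthogonal to every column in $Z$.

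Suppose that such sets $Z_1,\dots,Z_q$ satisfy

$$\Big|\bigcap_{i\in L}Z_i\Big|\le n+1-|L|\qquad\text{for all nonempty }L\subseteq[q].\tag{6}$$

In particular, $q\le n+1$. Specialize $F$ by setting row $i$ to zero on $Z_i$ for each $i\le q$.

Fix $i\le q$, and consider the square submatrix with columns $Z_i$ and with row $i$ deleted. By (6), a set of rows $L\subseteq[q]\setminus\{i\}$ has indeterminate entries in

$$n-\Big|\bigcap_{l\in L\cup\{i\}}Z_l\Big|\ge|L|$$

columns. A set containing a row beyond $q$ has indeterminate entries in all $n$ columns. Hall's theorem gives a perfect matching, so the determinant is a nonzero polynomial.

Every other minor defining $x_{Z_i}$ contains a zero row. Thus $x_{Z_i}$ specializes to a nonzero multiple of the $i$-th unit vector. It follows that the top $q\times q$ minor of $(x_{Z_1},\dots,x_{Z_q})$ is a nonzero polynomial in the entries of $F$.

Now fix a real $F$ at which these finitely many polynomials, and all maximal minors of $F$, are nonzero. Any $n+1$ columns of $F$ are then independent, and every family satisfying (6) gives independent vectors $x_{Z_i}$.

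*Step 2: the subspaces.* Define

$$U_T=\{x\in\mathbb R^{n+1}:\langle x,h_\tau\rangle=0\text{ for all }\tau\in T\},\qquad\phi(x)=(\langle x,f_k\rangle)_{k\in\mathbb Z_n},$$

and put $\mathcal C_T=\phi(U_T)$. These spaces are nested as required, and $\dim U_T=n+1-|T|$.

If $x\in U_T$ and $\phi(x)$ vanishes on $n+1-|T|$ coordinates, then $x$ is orthogonal to $n+1$ columns of $F$, so $x=0$. This proves the projection property and shows that $\phi$ is injective on $U_T$. In particular, $\mathcal C_{\mathbb Z_n}$ is spanned by a vector with no zero coordinate. Rescale the coordinates of $\phi$ so that this vector is $\mathbf 1$. This proves (i).

The set

$$Z_{i,T}=\{f_k:k\notin i+T\}\cup\{h_\tau:\tau\in T\}$$

has $n$ columns. The vector $b_{i,T}=\phi(x_{Z_{i,T}})$ lies in $\mathcal C_T$ and satisfies (ii).

*Step 3: minimal families.* For nonempty $L\subseteq I$, put $J_L=\bigcap_{i\in L}T_i$. This set contains $J$, which is nonempty by sufficiency. Minimality gives $|L|+|J_L|\le n$ for $L\ne I$.

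We also have $|I|+|J|=n+1$. For $|I|=1$, this follows from $|J|\le n$. For $|I|\ge2$, it follows by applying the preceding inequality to $I$ with one index removed.

Under either hypothesis of (iii),

$$|L+J_L|\ge\min(n,|L|+|J_L|-1)=|L|+|J_L|-1.$$

For prime $n$, the inequality is the Cauchy–Davenport theorem [12]. For $J_L=[0:t)$, it holds because adding $\{0,1\}$ strictly enlarges every nonempty proper subset of $\mathbb Z_n$.

Since $\bigcup_{i\in L}(i+T_i)\supseteq L+J_L$, we obtain

$$\Big|\bigcap_{i\in L}Z_{i,T_i}\Big|=n-\Big|\bigcup_{i\in L}(i+T_i)\Big|+|J_L|\le n+1-|L|.$$

This is (6). The $|I|$ vectors $x_{Z_{i,T_i}}$ are therefore independent. They lie in $U_J$, which has dimension $|I|$, so they form a basis of it. Applying $\phi$ proves (iii). ∎

## Appendix B: Proof of Theorem 2

Put $\rho=D/K$. Let $U_w$ be the space of linear functionals on $\mathbb R^{Kd}$ spanned by the message coordinates of worker $w$, so that $\dim U_w\le d$. Let $G$ be the $d$-dimensional space spanned by the coordinates of $g$. If a set of workers determines $g$, the sum of their spaces contains $G$. In the given model, this applies to each complete cluster and to each choice of one worker per cluster.

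Let $\pi_k$ restrict a functional to the coordinates of $g_k$. It is bijective on $G$, and it annihilates $U_w$ when $w$ does not hold $k$.

Call sub-dataset $k$ *full* in a cluster if every worker there holds it. Each $k$ is full somewhere, since otherwise one could choose a non-holder in every cluster. Let $\theta_i$ be the fraction of sub-datasets that are full in cluster $i$, so that $\theta_i\le\rho$. Call cluster $i$ *critical* if some sub-dataset is full there and nowhere else.

Let $i$ be critical, with witness $k$. Choose a non-holder of $k$ in every other cluster, and let $V$ be the sum of their spaces. Then $\dim V\le(n-1)d$. Also $G\cap V=0$, because $\pi_k(V)=0$.

For every worker $w$ in cluster $i$, decodability gives $G\oplus V\subseteq U_w+V$. Comparing dimensions forces equality, so $U_w\subseteq G\oplus V$. The spaces of cluster $i$ therefore span a space of dimension $u\le nd$.

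Choose a basis of this space from the union of the $U_w$, with $u_w$ vectors taken from worker $w$. The cluster alone determines $g$. Applying $\pi_{k'}$ shows that every sub-dataset $k'$ satisfies

$$\sum_{w\text{ in cluster }i\text{ holding }k'}u_w\ge d\ge u/n.$$

This sum equals $u$ when $k'$ is full in cluster $i$. Summing over $k'$ gives $Du\ge K\theta_iu+K(1-\theta_i)u/n$, that is,

$$\rho\ge\theta_i+\frac{1-\theta_i}{n}.$$

If some critical cluster has $\theta_i\ge1/n$, the theorem follows.

Otherwise, $2\theta_i<2/n$ for every critical cluster. Each sub-dataset is full in a critical cluster or in at least two noncritical ones. Hence

$$\sum_{i\text{ critical}}2\theta_i+\sum_{i\text{ noncritical}}\theta_i\ge2.$$

One of these $n$ terms is at least $2/n$, and it must belong to a noncritical cluster. Thus $\rho\ge2/n>(2n-1)/n^2$. ∎
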